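# How Little Boundary Can a Point Cloud Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

The directional uniformity method of Hickok, Galanti, Al Dalahmah and Blumberg finds boundary points using the mean $v_x$ of the unit vectors from $x$ to its $k$ nearest neighbors. We ask how small these vectors can be on an arbitrary cloud of $N$ points. We prove that $\sum_x\|v_x\|\ge ck$ always holds, and that $\sum_x\|v_x\|^n\gtrsim k$ whenever local PCA finds at least $n$ dimensions at every point. These analogues of the Fenchel and Willmore–Chen inequalities require no manifold or sampling model, and their constants do not depend on the ambient dimension. The expected isoperimetric inequality $\sum_x\|v_x\|\gtrsim k^{1/n}N^{1-1/n}$ is false for every $n\ge2$, but it becomes true when reverse neighbors are included in the mean. Examples show that all three bounds have the optimal order.

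## 1 Introduction

Let $X\subset\mathbb R^D$ consist of $N>k$ distinct points. Let $\mathcal N(x)$ be the $k$ nearest neighbors of $x$ in $X\setminus\{x\}$, with ties broken arbitrarily. The directional uniformity (DU) method of Hickok et al. (2026) computes

$$
u_{xy}=\frac{y-x}{\|y-x\|},\qquad v_x=\frac1k\sum_{y\in\mathcal N(x)}u_{xy},\qquad s(x)=\frac1k\sum_{y\in\mathcal N(x)}v_x\cdot v_y .
$$

Here $v_x$ is the estimated boundary normal and $s(x)$ is the DU score. They also test $\|v_x\|$ as a score in its own right.

The sum $\sum_x\|v_x\|$ is a soft count of boundary points. In a uniform sample from an $n$-ball, about $k^{1/n}N^{1-1/n}$ points lie within one neighborhood radius of the boundary. The isoperimetric inequality suggests that no $n$-dimensional cloud gives a much smaller sum. However, DU is meant for data of non-uniform density, where the neighborhood radius may vary by orders of magnitude and the neighbor relation is not symmetric. How much of the boundary can such data hide?

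### 1.1 Contributions

We give lower bounds on the vectors $v_x$ that hold for arbitrary finite point clouds and every $k$ (Theorems 2.1 and 2.2). We also prove an isoperimetric inequality for a two-sided version of $v_x$ (Theorem 3.1).

We then show that $v_x$ itself satisfies no such inequality. There are full-dimensional clouds with $N/k$ arbitrarily large and $\sum_x\|v_x\|=O(k)$, the same order as for a line segment (Theorem 4.1). Together, these results give the smallest order of $\sum_x\|v_x\|^q$ for every $q\ge1$ when $k$ is large (Corollary 4.2).

### 1.2 Related Work

Guarantees for boundary detection generally assume a regular sampling model. Aaron and Cholaquidis (2020), Calder et al. (2022) and Aamari et al. (2023) use smooth supports with densities bounded above and below. The theorems of Hickok et al. (2026) concern their hyperplane score on uniform balls and half balls.

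Our smooth counterparts are the inequalities $\int_M\|H\|^n\ge c_n$ for closed submanifolds (Fenchel, 1929; Willmore, 1965; Chen, 1971) and the Sobolev inequality of Michael and Simon (1973). Brendle (2021) and Case and Mengesha (2026) give sharp forms of the latter. The classical supporting-hyperplane argument can be applied to a point cloud, but it uses one extreme point per direction and misses the factor $k$.

For undirected graphs, the sum of unit edge vectors at a vertex is called its imbalance (see Nabutovsky and Parsch, 2019). The closest result we know to Theorem 3.1 is the determinantal-mass inequality of Serre (2020). It needs undirected edges that span the ambient space, and in our normalization it gives at best the order $N^{1-1/D}$. We replace $D$ by the intrinsic dimension and gain the factor $k^{1/n}$. Steinerberger (2022) proves an isoperimetric inequality for a different boundary, defined through graph distances.

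We borrow several ideas. Optimal transport is combined with projection onto $n$-planes by Castillon (2010). Firester and Tsiamis (2026) average over projections, building on work of Almgren and of De Philippis and Pigati. The duality between Aleksandrov estimates and $L^{n/(n-1)}$ bounds on invariant measures is classical (Lawler, 1982; Fabes and Stroock, 1984), and Kuo and Trudinger (1990) give discrete Aleksandrov estimates. Cesaroni and Novaga (2020) and Julin and Palatucci (2026) balance concentric spheres against each other for fractional mean curvature, the latter to disprove a fractional Michael–Simon inequality.

## 2 Lower Bounds for Directional Uniformity

The idea is to run a random walk on the neighbor graph whose drift at $x$ is proportional to $v_x$. At stationarity, a convex function cannot increase on average, so its convexity must be offset by the drift. We construct a Lipschitz convex function that bends strongly wherever the walk spends its time.

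### 2.1 The setup

Write $x\to y$ if $y\in\mathcal N(x)$, and let $r_x=\max_{y\in\mathcal N(x)}\|y-x\|$. For $0<\lambda\le1$, we call $X$ **$(n,\lambda)$-thick** if

$$
\frac1k\sum_{y\in\mathcal N(x)}\operatorname{dist}(y,L)^2\ \ge\ \lambda r_x^2
$$

for every $x\in X$ and every affine subspace $L\ni x$ of dimension at most $n-1$.

This holds if the $n$th local PCA eigenvalue is at least $\lambda r_x^2$ at every point, so it can be checked on the data. It does not restrict the density, and it allows the neighborhoods to have more than $n$ dimensions.

### 2.2 Fenchel and Willmore Inequalities for Point Clouds

Throughout, $c>0$ is an absolute constant whose value may change from line to line.

**Theorem 2.1.** *Every point cloud satisfies $\sum_{x}\|v_x\|\ge ck$.*

**Theorem 2.2.** *Let $n\ge1$. Every $(n,\lambda)$-thick point cloud satisfies*

$$
\Big(\sum_{x\in X}\|v_x\|^n\Big)^{1/n}\ \ge\ c\,\lambda^2n^{-5/2}\,k^{1/n}.
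$$

In particular, a thick cloud with $\|v_x\|\le\epsilon$ everywhere must have at least $k(c\lambda^2n^{-5/2}/\epsilon)^n$ points, however they are placed.

The signed score $s$ has no positive lower bound. If $N=k+1$, then $\sum_xv_x=0$, so $s(x)=-\|v_x\|^2/k\le0$ at every point.

## 3 An Isoperimetric Inequality with Reverse Neighbors

Define the two-sided vector

$$
\tilde v_x=\frac1{2k}\Big(\sum_{y:\,x\to y}u_{xy}+\sum_{y:\,y\to x}u_{xy}\Big).
$$

It can be computed from the same neighbor search as $v_x$. For $A\subset X$, let $\operatorname{cut}(A)$ count the directed edges with exactly one endpoint in $A$.

**Theorem 3.1.** *Let $n\ge2$ and let $X$ be $(n,\lambda)$-thick. For every $A\subset X$ with $|A|\ge k$,*

$$
\sum_{x\in A}\|\tilde v_x\|+\frac{\operatorname{cut}(A)}k\ \ge\ c\,\lambda^3n^{-5/2}\,k^{1/n}|A|^{1-1/n}.
$$

The two terms on the left play the roles of total mean curvature and perimeter. Taking $A=X$ gives $\sum_x\|\tilde v_x\|\gtrsim k^{1/n}N^{1-1/n}$.

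## 4 Point Clouds with Small Boundary

**Segments.** Take equally spaced collinear points and even $k$. The point $j$ steps from the nearer end has $\|v_x\|=(1-2j/k)_+$. Hence $\sum_x\|v_x\|=k/2+1$, and Theorem 2.1 has the right order.

**Concentric spheres.** A full-dimensional cloud can have as little boundary as a segment. Put $\lambda_n=1/(3n+6)$.

**Theorem 4.1.** *For each $n\ge2$ there are constants $C_n,\tau_n$ with the following property. For every $\tau\ge\tau_n$, there is a compactly supported probability measure $P_\tau$ on $\mathbb R^n$ such that, almost surely for all large $N$, an i.i.d. sample of size $N$ with $k=\lfloor N/\tau\rfloor$ is $(n,\lambda_n)$-thick and satisfies*

$$
\sum_x|s(x)|\le\sum_x\|v_x\|\le C_nk .
$$

An isoperimetric inequality would require order $k\tau^{1-1/n}$. The measure $P_\tau$ lies on closely spaced concentric spheres, alternately heavy and light, and its coarse-grained density is proportional to $\|x\|^{-n}$. That density gradient would ordinarily turn $v_x$ inward. But points on heavy and light spheres use slightly different neighborhood radii, so the two kinds of sphere pull on each other unequally. We tune this effect to cancel the gradient exactly.

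**All powers.** Adding the round sphere to these examples gives the following answer to our question.

**Corollary 4.2.** *Fix $n\ge2$, $q\ge1$ and a sufficiently large $\tau$, and let $k=\lfloor N/\tau\rfloor$. For all large $N$, the infima over $(n,\lambda_n)$-thick clouds of $N$ points, in any ambient dimension, have the orders below. The implied constants depend only on $n$ and $q$.*

| | $1\le q\le n$ | $q\ge n$ |
|---|---|---|
| $\inf\sum_x\lVert v_x\rVert^q$ | $k$ | $k\tau^{1-q/n}$ |
| $\inf\sum_x\lVert\tilde v_x\rVert^q$ | $k\tau^{1-q/n}$ | $k\tau^{1-q/n}$ |

## 5 Conclusions

Non-uniform sampling can reduce the boundary seen by the DU vectors to a bounded number of neighborhoods' worth of points, and no further. Including reverse neighbors restores the isoperimetric order.

Our lower bounds hold for every $k$, but the $n$-dimensional examples take $k$ large with $N/k$ fixed. We do not know whether $\sum_x\|v_x\|$ can stay bounded on thick clouds with $n\ge2$ when $k$ is fixed and $N\to\infty$. We also do not know whether the segment gives the best constant in Theorem 2.1.

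### AI use statement

This paper, including its proofs, was produced by an AI system. No result relies on numerical computation.

## A Mathematical proofs

Balls $B(x,r)$ are closed, and $\omega_n$ is the volume of the unit $n$-ball. Since $r_x$ is the least radius for which $B(x,r_x)$ contains at least $k+1$ points of $X$,

$$
|r_x-r_y|\le\|x-y\|,\qquad\text{and}\qquad 0<\|x-y\|<r_x\ \text{ implies }\ x\to y. \tag{1}
$$

In Sections A.1–A.3 we append zero coordinates so that $D\ge n+1$. For a convex function $\Phi$ with chosen subgradients $p_x$, write

$$
h_{xy}=\Phi(y)-\Phi(x)-p_x\cdot(y-x)\ge0 .
$$

If $\Phi$ is $1$-Lipschitz, then $\|p_x\|\le1$.

### A.1 Proof of Theorem 2.2 for thick point clouds

*Proof of Theorem 2.2.* Consider the continuous-time Markov chain that crosses each edge $x\to y$ at rate $1/\|x-y\|$. It has a nonzero stationary measure $\pi\ge0$:

$$
\sum_{y:\,z\to y}\frac{\pi_z}{\|y-z\|}=\sum_{x:\,x\to z}\frac{\pi_x}{\|x-z\|}\qquad(z\in X). \tag{2}
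$$

Thus $\sum_{x\to y}\pi_x(\Phi(y)-\Phi(x))/\|y-x\|=0$ for every $\Phi$. If $\Phi$ is convex and $1$-Lipschitz, it follows that

$$
\frac1k\sum_{x\to y}\pi_x\frac{h_{xy}}{r_x}\le\frac1k\sum_{x\to y}\pi_x\frac{h_{xy}}{\|y-x\|}=-\sum_x\pi_x\,p_x\cdot v_x\le\sum_x\pi_x\|v_x\|. \tag{3}
$$

If $n\ge2$, normalize $\sum_z\pi_z^{n/(n-1)}=1$ and set $b_z=\pi_z^{1/(n-1)}$. If $n=1$, normalize $\max\pi=1$ and let $b$ be the indicator of one maximizer. In both cases $\sum b_z^n=\sum\pi_zb_z=1$, and $b_z\ge b_x$ whenever $\pi_z>\pi_x$.

Take $\Phi$ from Lemma A.1 with $J_x=\mathcal N(x)$. By Hölder's inequality and (3),

$$
\Big(\sum_x\|v_x\|^n\Big)^{1/n}\ge\sum_x\pi_x\|v_x\|\ge c\lambda^2n^{-5/2}k^{1/n-1}\sum_{x\to z}\pi_xb_z\frac{r_z}{r_x}.
$$

By Lemma A.2, the last sum is at least $k/4$. ∎

The first supporting lemma constructs the test function.

**Lemma A.1.** *Let $X$ be $(n,\lambda)$-thick, and let $b:X\to[0,\infty)$ satisfy $\sum b_z^n=1$. For each $x$, choose a nonempty set $J_x\subset X\cap B(x,3r_x)$. There is a convex $1$-Lipschitz function $\Phi:\mathbb R^D\to\mathbb R$, with subgradients $p_x$, such that for all $x\in X$,*

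$$
\frac1k\sum_{y\in\mathcal N(x)}h_{xy}\ \ge\ c\lambda^2n^{-5/2}\,|J_x|^{1/n-1}\sum_{z\in J_x}b_zr_z .
$$

*Proof.* **Step 1: transport.** Fix an $n\times D$ matrix $G$ and define

$$
g(\xi)=\sum_{z\in X}\left(\frac{b_zr_z}{(r_z+\|\xi-Gz\|)^2}\right)^n,\qquad\xi\in\mathbb R^n.
$$

Then $\int g=\int(1+\|\xi\|)^{-2n}\,d\xi\le\int(1+\|\xi\|)^{-n-1}\,d\xi=\omega_n$.

McCann (1995) proves that any absolutely continuous finite measure on $\mathbb R^n$ can be pushed forward to any measure of equal mass by the gradient of a convex function. Let $\nabla\varphi$ push $g\,d\xi$ to Lebesgue measure on a centered ball, whose radius is at most $1$. Since $g>0$ everywhere, $\varphi$ is finite and $1$-Lipschitz. Moreover,

$$
\int_Eg\le\operatorname{vol}(E')\quad\text{whenever }\nabla\varphi\in E'\text{ almost everywhere on }E. \tag{4}
$$

**Step 2: simplices.** Fix $x$, choose a subgradient $q_x$ of $\varphi$ at $Gx$, and put

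$$
h(\xi)=\varphi(\xi)-\varphi(Gx)-q_x\cdot(\xi-Gx).
$$

For $y_1,\dots,y_n\in\mathcal N(x)$, let $Y$ be the matrix with columns $G(y_j-x)$, and let $T=\frac1n\sum_jh(Gy_j)$. Suppose that $Y$ is invertible.

By convexity, $t\mapsto h(Gx+Yt)$ takes values in $[0,T]$ on $[0,1/n]^n$. Its partial derivatives are therefore bounded in absolute value by $3nT$ on $Q=[\frac1{3n},\frac2{3n}]^n$. Applying (4) with $E=Gx+YQ$ and $E'=q_x+(Y^\top)^{-1}[-3nT,3nT]^n$ gives

$$
(3n)^{-n}|\det Y|\,\min_Eg\le\frac{(6nT)^n}{|\det Y|}.
$$

For each $z\in J_x$, choose, independently of $G$, an $(n+1)$-dimensional subspace containing $z-x$ and all $y_j-x$. Let $\Gamma_z$ be the operator norm of $G$ on that subspace. Then $r_z\le4r_x$, and $\|\xi-Gz\|\le4\Gamma_zr_x$ for $\xi\in E$. We bound $g$ below by its terms with $z\in J_x$ and use $(\sum a_z^n)^{1/n}\ge|J_x|^{1/n-1}\sum a_z$. This gives

$$
T\ \ge\ \frac{|J_x|^{1/n-1}}{288\,n^2r_x^2}\sum_{z\in J_x}b_zr_z\,\frac{|\det Y|^{2/n}}{(1+\Gamma_z)^2}. \tag{5}
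$$

The inequality is trivial if $Y$ is singular.

**Step 3: choosing the simplex.** Choose $y_1,\dots,y_n$ successively. Take $y_j$ uniformly among the neighbors at distance at least $r_x\sqrt{\lambda/2}$ from the affine span of $x,y_1,\dots,y_{j-1}$. Every neighbor is within $r_x$ of that span, so thickness leaves at least $\lambda k/2$ choices. Consequently,

$$
\frac1k\sum_{y\in\mathcal N(x)}h(Gy)\ \ge\ \frac\lambda2\,\mathbb E[T]\ \ge\ \Lambda_x(G), \tag{6}
$$

where $\Lambda_x(G)$ is $\lambda/2$ times the expectation of the right side of (5) over the $y_j$. The parallelepiped spanned by the vectors $y_j-x$ has volume $V$ with $V^{2/n}\ge\lambda r_x^2/2$.

**Step 4: averaging over projections.** Let $G$ have independent standard Gaussian entries. For fixed $y_1,\dots,y_n,z$, rotation invariance gives

$$
\mathbb E\,\frac{|\det Y|^{2/n}}{(1+\Gamma_z)^2}=\gamma_nV^{2/n},\qquad\gamma_n:=\mathbb E\,\frac{|\det W'|^{2/n}}{(1+\|W\|)^2}.
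$$

Here $W$ is an $n\times(n+1)$ Gaussian matrix and $W'$ consists of its first $n$ columns.

We use three facts. First, $(\det W')^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_n^2$. Second, $\mathbb E\log\chi_j^2\ge\log j+\mathbb E\log\chi_1^2$ by concavity. Third, $\mathbb E\|W\|\le\sqrt n+\sqrt{n+1}$ (Davidson and Szarek, 2001). Jensen's inequality now gives

$$
\log\gamma_n\ge\log(n/e)+\mathbb E\log\chi_1^2-2\log(4\sqrt n).
$$

So $\gamma_n\ge c$, and

$$
\mathbb E\Lambda_x(G)\ge c\lambda^2n^{-2}|J_x|^{1/n-1}\sum_{z\in J_x}b_zr_z .
$$

Also $\mathbb E[G^\top G]=nI$. By the law of large numbers, there are matrices $G_1,\dots,G_\ell$ such that $\frac1\ell\sum_iG_i^\top G_i\preceq2nI$ and $\frac1\ell\sum_i\Lambda_x(G_i)\ge\frac12\mathbb E\Lambda_x$ for all $x\in X$. With the corresponding $\varphi_i$ and $q_{x,i}$, set

$$
\Phi=\frac1{\ell\sqrt{2n}}\sum_i\varphi_i\circ G_i,\qquad p_x=\frac1{\ell\sqrt{2n}}\sum_iG_i^\top q_{x,i}.
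$$

The function $\Phi$ is convex, and it is $1$-Lipschitz by Cauchy–Schwarz. Averaging (6) over $i$ proves the lemma. ∎

The second lemma controls the stationary measure without any bound on in-degrees or on how short the edges are.

**Lemma A.2.** *Let $\pi\ge0$ satisfy (2). Suppose that $b\ge0$, and that $b_z\ge b_x$ whenever $\pi_z>\pi_x$. Then*

$$
k\sum_z\pi_zb_z\le4\sum_{x\to z}\pi_xb_z\frac{r_z}{r_x}.
$$

*Proof.* Split $r_z/\|x-z\|=a_{zx}+e_{zx}$, where

$$
a_{zx}=\min\Big(1,\frac{r_z}{\|x-z\|}\Big),\qquad e_{zx}=\Big(\frac{r_z}{\|x-z\|}-1\Big)_+.
$$

If $z\to x$, then $a_{zx}=1$. If $e_{zx}>0$, then $z\to x$ by (1). Write $x\leftrightarrow z$ when both edges are present. Multiplying (2) by $r_z$ and dropping nonnegative terms on the left gives

$$
k\pi_z+\sum_{x:\,x\leftrightarrow z}e_{zx}(\pi_z-\pi_x)\le\sum_{x:\,x\to z}\pi_xa_{zx}.
$$

Multiply by $b_z$ and sum over $z$. The right side becomes $\Sigma:=\sum_{x\to z}\pi_xb_za_{zx}$.

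By (1), $|e_{zx}-e_{xz}|\le1$. So a mutual pair with $\pi_z>\pi_x$ contributes to the left side

$$
(\pi_z-\pi_x)(b_ze_{zx}-b_xe_{xz})\ge(\pi_z-\pi_x)\,b_x\,(e_{zx}-e_{xz})\ge-\pi_zb_x .
$$

The quantity $\pi_zb_x$ is exactly the term of $\Sigma$ belonging to the edge $z\to x$. Pairs with $\pi_z=\pi_x$ contribute zero. Hence $k\sum\pi_zb_z\le2\Sigma$.

Finally, $r_x\le2\max(r_z,\|x-z\|)$ by (1), so $a_{zx}\le2r_z/r_x$. ∎

### A.2 Proof of Theorem 2.1 for arbitrary point clouds

*Proof of Theorem 2.1.* If every $x$ has at least $k/5$ neighbors at distance at least $r_x/3$, then $X$ is $(1,1/45)$-thick and Theorem 2.2 applies.

Otherwise, for some $x$, the set $C=\{y\in X:\|y-x\|<r_x/3\}$ has $j\ge4k/5+1$ points. For distinct $y,z\in C$ we have $\|y-z\|<2r_x/3<r_y$, so $y\to z$.

Put $w_y=\sum_{z\in C\setminus\{y\}}u_{yz}$. The cosines of the angles of a possibly degenerate triangle sum to at least $1$. Expanding the squares and grouping the cross terms by triangles gives

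$$
\sum_{y\in C}\|w_y\|^2\ge j(j-1)+2\binom j3=\frac{(j-1)j(j+1)}3 .
$$

Since $\|w_y\|\le j-1$, we get $\sum_{y\in C}\|w_y\|\ge j^2/3$. Each $y\in C$ has at most $k/5$ neighbors outside $C$. Therefore

$$
k\sum_{y\in C}\|v_y\|\ge j\Big(\frac j3-\frac k5\Big)\ge\frac{4k^2}{75}.\qquad∎
$$

### A.3 Proof of Theorem 3.1 for the two-sided vectors

*Proof of Theorem 3.1.* Let $A'$ be the set of points of $A$ with at most $\lambda k/4$ neighbors outside $A$. If $|A'|<|A|/2$, then $\operatorname{cut}(A)/k\ge\lambda|A|/8$, which suffices because $|A|\ge k$.

Otherwise, take $S$ and $z(x)$ from Lemma A.3. Apply Lemma A.1 with $b=|S|^{-1/n}\mathbf 1_S$, taking $J_x=\{z(x)\}$ for $x\in A'$ and $J_x=\{x\}$ elsewhere. This gives

$$
\begin{aligned}
\frac1k\sum_{x\in A'}\sum_{y\in\mathcal N(x)}\frac{h_{xy}}{\|y-x\|}
&\ge\frac{|A|}2\cdot c\lambda^2n^{-5/2}\cdot\frac{\sqrt\lambda}4\Big(\frac{\lambda k}{4|A|}\Big)^{1/n}\\
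&\ge c\lambda^3n^{-5/2}k^{1/n}|A|^{1-1/n}.
\end{aligned} \tag{7}
$$

For every edge $x\to y$,

$$
0\le\frac{h_{xy}}{\|y-x\|}\le\frac{h_{xy}+h_{yx}}{\|y-x\|}=-p_x\cdot u_{xy}-p_y\cdot u_{yx}.
$$

Sum the right side over all edges with at least one endpoint in $A$. The endpoints in $A$ contribute $-2k\sum_{x\in A}p_x\cdot\tilde v_x$, and the other endpoints contribute at most $\operatorname{cut}(A)$. So the left side of (7) is at most $2\sum_{x\in A}\|\tilde v_x\|+\operatorname{cut}(A)/k$. ∎

**Lemma A.3.** *In this setting, there is a set $S\subset A'$ with $|S|\le4|A|/(\lambda k)$ such that each $x\in A'$ has a point $z=z(x)\in S$ satisfying*

$$
\|x-z\|\le3r_x,\qquad r_z\ge\delta r_x,\qquad\text{where }\delta=\sqrt\lambda/4. \tag{8}
$$

*Proof.* Go through $A'$ in nondecreasing order of $r_x$. Add $x$ to $S$ unless a previously added point $z$ satisfies (8). Added points satisfy (8) with $z=x$, so it remains to bound $|S|$.

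Maintain a partition of $A$ into blocks, starting from singletons. When $x$ is added, merge all blocks that meet $\mathcal N(x)$. We claim that every non-singleton block lies in $B(z,2r_z)$ for some added point $z$.

Indeed, suppose that such a block meets $\mathcal N(x)$ when $x$ is added. Then $\|x-z\|\le r_x+2r_z\le3r_x$, so $r_z<\delta r_x$. Thus each block being merged lies in a ball of radius $2\delta r_x$. The new block lies in $B(x,(1+4\delta)r_x)\subset B(x,2r_x)$, which proves the claim by induction.

Let $C$ be one of the blocks being merged. Since $n\ge2$, we may apply thickness to a line through $x$ and the center of the small ball containing $C$. This gives $\lambda\le4\delta^2+|\mathcal N(x)\setminus C|/k$. So at least $3\lambda k/4$ neighbors lie outside $C$, and at least $\lambda k/2$ lie in $A\setminus C$.

Put $\kappa=\lambda k/4$ and consider the potential $\sum_C\min(|C|,\kappa)$, which is initially at most $|A|$. The blocks being merged contribute at least $2\kappa$. This is clear if two of them have size at least $\kappa$. If not, all but the largest have size below $\kappa$, and their sizes sum to at least $\lambda k/2=2\kappa$. The merged block contributes at most $\kappa$. Each addition therefore lowers the potential by at least $\kappa$, and $|S|\le|A|/\kappa$. ∎

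### A.4 Proofs of Theorem 4.1 and Corollary 4.2 for the examples

Let $\mu$ be an atomless measure and let $m>0$. Suppose that $t\mapsto\mu(B(x,t))$ equals $m$ at $t=r$ and is finite, continuous and strictly increasing near $r$. We then call $\mu|_{B(x,r)}$ the *neighborhood of mass $m$* at $x$, and put

$$
v(x)=\frac1m\int_{B(x,r)}u_{xy}\,d\mu(y).
$$

This condition holds for the measures and points used below. In particular, for $n\ge2$, a sphere centered at $x\ne0$ meets a hyperplane, or a sphere centered at $0$, in a set of surface measure zero.

For $\epsilon>0$, let $\sigma_t$ be the uniform measure of total mass $n\omega_n\epsilon^{1-n}$ on the sphere $\|y\|=\epsilon^{-1}e^{\epsilon t}$ in $\mathbb R^n$. With $\theta\in(0,1/2)$ from Lemma A.6, define

$$
\mu_{\epsilon,\eta}=\sum_{j\in\mathbb Z}(\sigma_j+\eta\,\sigma_{j-\theta}).
$$

This measure is invariant under orthogonal maps and under dilation by $e^\epsilon$. We call the spheres $\sigma_j$ heavy and the others light.

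*Proof of Theorem 4.1.* For a large integer $K$, take $\epsilon,\eta,m$ from Lemma A.5. Starting from $\sigma_0$, keep the spheres of $\mu_{\epsilon,\eta}$ in order of increasing radius until their total mass is $\tau m$, reducing the weight of the last one if necessary. Let $P_\tau$ be this measure divided by $\tau m$. Take $\tau$ large enough that at least $K^2$ heavy spheres are kept.

We first check thickness. Given $x$ in the support, translate $x$ to the origin, divide lengths by $\epsilon K\|x\|$, and divide the unnormalized masses by $K^n$. Let $K\to\infty$, with $x$ and $\tau$ varying arbitrarily.

Since $\epsilon K\to0$, the heavy spheres become parallel and flat on bounded sets, with spacing and surface density both $(1+o(1))/K$. Since $\eta\to0$, the light spheres disappear. At most one end of the family stays at bounded distance. So every subsequential limit is Lebesgue measure on $\mathbb R^n$ or on a closed half-space containing the origin.

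As $m/K^n\to\omega_n$, Lemma A.4 shows that the limiting neighborhood has some radius $R$ and is uniform on a subset of $B(0,R)$ containing a half ball. Its normalized second moment in each direction is at least $R^2/(2n+4)$. We may therefore fix $K=K(n)$ so that, for all $x$ and $\tau$, these moments are at least $r^2/(2n+5)$, where $r$ is the neighborhood radius. Since $1/(2n+5)>\lambda_n$, Lemma A.4 shows that the sample is eventually $(n,\lambda_n)$-thick.

By dilation invariance, each neighborhood in $\mu_{\epsilon,\eta}$ meets a bounded number of consecutive spheres. Truncation therefore changes the neighborhoods on only a bounded number of spheres at each end. On all other spheres, $v=0$. Hence $\int\|v\|\,dP_\tau\le C/\tau$, with $C$ depending only on $n$. By Lemma A.4 and the law of large numbers, eventually $\sum_x\|v_x\|\le(C+1)k$. Finally, $|s(x)|\le\|v_x\|$. ∎

*Proof of Corollary 4.2.* For $v_x$, the lower bounds follow from Theorem 2.2, using $\|v_x\|\le1$ when $q\le n$ and Hölder's inequality when $q\ge n$. For $\tilde v_x$, use Theorem 3.1 with $A=X$ and Hölder's inequality. Theorem 4.1 gives the upper bound for $v_x$ when $q\le n$.

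For the other upper bounds, sample uniformly from $S^n\subset\mathbb R^{n+1}$. Neighborhoods of mass $1/\tau$ are caps of a common radius $r=O(\tau^{-1/n})$. For large $\tau$ they are nearly flat $n$-balls, so the sample is eventually $(n,\lambda_n)$-thick. By symmetry $v(x)$ is parallel to $x$. Since $u_{xy}\cdot x=-\|y-x\|/2$, we have $\|v(x)\|\le r/2$.

By Lemma A.4, $v_x-v(x)\to0$ and $r_x\to r$ uniformly. The neighbors and reverse neighbors of $x$ then differ only within a shell of vanishing width, so $\tilde v_x-v_x\to0$ uniformly as well. Both sums are therefore $O(N\tau^{-q/n})$. ∎

We now prove the three lemmas used above.

**Lemma A.4.** *Suppose that $\mu$ has a neighborhood of mass $m$ at $x$, of radius $r$. Let $x_i\to x$ and $m_i\to m$, and let $\mu_i\to\mu$ vaguely on an open set containing $B(x,r)$. Then the radii, mean directions and second moments of the corresponding neighborhoods converge.*

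*Now let $\mu$ be a compactly supported probability measure with a neighborhood of mass $m$ at every point of its support. For an i.i.d. sample with $k/N\to m$, the same quantities computed from $k$ nearest neighbors converge almost surely, uniformly over the sample points.*

*Proof.* For small $\gamma>0$, the portmanteau theorem gives $\mu_i(B(x_i,r\pm\gamma))\to\mu(B(x,r\pm\gamma))$. These limits lie strictly on either side of $m$ and tend to $m$ as $\gamma\to0$. So the radii converge and the neighborhoods converge weakly. The moments follow. So do the mean directions, because $u_{xy}$ is bounded, is continuous off the diagonal, and $\mu(\{x\})=0$.

Empirical measures converge weakly almost surely, and omitting the center changes the mass by only $1/N$. The same argument thus applies along every convergent sequence of sample points. Compactness gives uniformity. ∎

Let $H_t$ be $(n-1)$-dimensional Lebesgue measure on the hyperplane $\{y_1=t\}$, and let $\nu=\sum_{j\in\mathbb Z}H_j$. Define

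$$
M(t,r)=\nu(B(te_1,r)),\qquad F(t,r)=\int_{B(te_1,r)}\frac{y_1-t}{\|y-te_1\|}\,d\nu(y).
$$

The function $M$ is even in $t$, and $F$ is odd in $t$.

**Lemma A.5.** *For every large integer $K$, there are $0<\epsilon\le K^{-2}$, $0\le\eta\le K^{-1}$ and $m=(\omega_n+o(1))K^n$ such that neighborhoods of mass $m$ give $v=0$ on every sphere of $\mu_{\epsilon,\eta}$.*

*Proof.* Let $f_0(m,\eta)$ and $f_1(m,\eta)$ be the first coordinates of $m\,v$ at $\epsilon^{-1}e_1$ and $\epsilon^{-1}e^{-\epsilon\theta}e_1$, respectively. By symmetry, it suffices to make both vanish.

After translation by $-\epsilon^{-1}e_1$, the measure $\mu_{\epsilon,\eta}$ converges vaguely to $\sum_j(H_j+\eta H_{j-\theta})$ as $\epsilon\to0$. By Lemma A.4, $f_0$ and $f_1$ are jointly continuous in $(\epsilon,m,\eta)$ up to $\epsilon=0$. There they are given by

$$
\begin{aligned}
f_0&=\eta F(\theta,r),&&\text{where }M(0,r)+\eta M(\theta,r)=m,\\
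f_1&=-F(\theta,r'),&&\text{where }M(\theta,r')+\eta M(0,r')=m.
\end{aligned}
$$

Take $r_0<r_1$ and $m_0$ from Lemma A.6. At $(m,\eta)=(m_0,0)$ we have $r=r_0$ and $r'=r_1$, and $F(\theta,r_0)>0$. Choose $m_-<m_0<m_+$ close to $m_0$, and then choose $0<\eta_0\le K^{-1}$ small. On the rectangle $[m_-,m_+]\times[0,\eta_0]$ we obtain

$$
f_1<0\ \text{ if }m=m_-,\qquad f_1>0\ \text{ if }m=m_+,\qquad f_0>0\ \text{ if }\eta=\eta_0 .
$$

By compactness these inequalities persist for some $0<\epsilon\le K^{-2}$, which we fix.

On the remaining side $\eta=0$, we claim that $f_0\le0$. Rescale so that the point is $x=e_1$. Points $y$ with $\|y\|\le1$ have $u_{xy}\cdot x\le0$. The inversion $y^*=y/\|y\|^2$ preserves the measure, and $\|y^*-x\|=\|y-x\|/\|y\|$. So if $y$ lies in the neighborhood and $\|y\|>1$, then $y^*$ lies in it too. If $\alpha$ is the angle between $x$ and $y$, this pair contributes

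$$
(u_{xy}+u_{xy^*})\cdot x=\frac{(1+\|y\|)(\cos\alpha-1)}{\|y-x\|}\le0 .
$$

This proves the claim.

The Poincaré–Miranda theorem states that two continuous functions on a rectangle have a common zero if one has weakly opposite signs on the vertical sides and the other on the horizontal sides. It gives $f_0=f_1=0$. ∎

**Lemma A.6.** *For each $n\ge2$ there is $\theta\in(0,1/2)$ such that, for every large integer $K$, there are radii $r_0<r_1$ with*

$$
M(0,r_0)=M(\theta,r_1)=:m_0=(\omega_n+o(1))K^n,\qquad F(\theta,r_1)=0,
$$

*and $F(\theta,\cdot)$ is strictly decreasing on a neighborhood of $[r_0,r_1]$.*

*Proof.* Put $a=(n-1)/2$ and $\beta=(n+1)\pi/4$, and define

$$
Z(t)=\frac1\pi\sum_{l\ge1}l^{-a-1}\cos(2\pi lt-\beta).
$$

This function is continuous, nonconstant and $1$-periodic. It is smooth off the integers, being the real part of a multiple of the polylogarithm $\operatorname{Li}_{a+1}(e^{2\pi it})$.

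Poisson summation and the Fourier transform of a ball give

$$
M(t,r)=\omega_nr^n+2\sum_{l\ge1}(r/l)^{n/2}J_{n/2}(2\pi lr)\cos(2\pi lt), \tag{9}
$$

where $J_{n/2}$ is the Bessel function. For a constant $d_n$, it has the standard expansion

$$
J_{n/2}(w)=\sqrt{\frac2{\pi w}}\Big(\cos(w-\beta)+\frac{d_n}{w}\sin(w-\beta)+O(w^{-2})\Big).
$$

Substituting this into (9) gives

$$
M(t,r)=\omega_nr^n+r^a\big(Z(r+t)+Z(r-t)\big)+R(t,r). \tag{10}
$$

The $l$th Fourier coefficient of $R$ is $O(r^{a-1}l^{-a-2})$. Since $a>0$, both $R$ and $\partial_tR$ are $O(r^{a-1})$.

Next, $\int_0^rM(t,w)\,dw=\int(r-\|y-te_1\|)_+\,d\nu(y)$, and the $t$-derivative of this is $F(t,r)$. Integrating the Bessel expansion by parts gives

$$
\int_0^r(w/l)^{n/2}J_{n/2}(2\pi lw)\,dw=\frac{r^a}{2\pi^2l^{a+2}}\big(\sin(2\pi lr-\beta)+o(1)\big)
$$

as $r\to\infty$, uniformly in $l\ge1$. We may therefore integrate (9) in $r$ and differentiate in $t$ term by term, obtaining

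$$
F(t,r)=r^a\big(Z(r+t)-Z(r-t)\big)+o(r^a). \tag{11}
$$

Also, $\partial_rF=\partial_tM$ whenever $r\pm t\notin\mathbb Z$. Indeed, a hyperplane at signed height $h=j-t$ with $|h|<r$ contributes $(n-1)\omega_{n-1}h(r^2-h^2)^{a-1}$ to each side.

By Sard's theorem, choose a level $\zeta\ne Z(0)$, strictly between $\min Z$ and $\max Z$, that is not a critical value. Let $(\rho-\theta,\rho+\theta)$ be a component of $\{Z>\zeta\}$. Then $0<\theta<1/2$ and

$$
Z(\rho\pm\theta)=\zeta<Z(\rho),\qquad Z'(\rho+\theta)<0<Z'(\rho-\theta).
$$

Choose $\gamma>0$ so that, for $|w-\rho|\le2\gamma$, we have $w\pm\theta\notin\mathbb Z$ and

$$
Z'(w+\theta)<Z'(w-\theta),\qquad Z(w+\theta)+Z(w-\theta)<2Z(w).
$$

Let $I=[K+\rho-2\gamma,K+\rho+2\gamma]$. For large $K$, (10) shows that throughout $I$,

$$
\partial_rF(\theta,r)=\partial_tM(\theta,r)<0,\qquad M(\theta,r)<M(0,r).
$$

By (11), $F(\theta,\cdot)$ is positive at $K+\rho-\gamma$ and negative at $K+\rho+\gamma$. Let $r_1$ be its zero between these points. Since $n-1>a$, (10) also gives $M(0,r_1-\gamma)<M(\theta,r_1)$. The intermediate value theorem now gives $r_0\in(r_1-\gamma,r_1)$ with $M(0,r_0)=M(\theta,r_1)$. Both radii lie in the interior of $I$, and (10) gives the stated size of $m_0$. ∎
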